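\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\notto}{\not\rightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\banc}{\beta_{\mathsf{anc}}}
\newcommand{\ind}{\mathbf{1}}

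\begin{document}

\title{Stochastic contextual bandits with graph feedback:\\ minimax regret for arbitrary contexts and horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic contextual bandits with $K$ actions and $M$ adversarially ordered contexts, in which an action reveals the rewards of its out-neighbors in a strongly observable graph $G$ under every context. Wen, Han and Zhou introduced a graph quantity $\beta_M(G)$ and proved a regret lower bound $\Omega(\sqrt{\beta_M(G)T})$ for $T\ge\beta_M(G)^3$. They matched it for special context sequences and special graphs, and left open both the general case and the case of short horizons. We resolve both problems. We give a polynomial-time policy with regret $O(\sqrt{\beta_M(G)T\log K})$ for every such graph and every context sequence, and show that the logarithm cannot be removed. The same policy is minimax optimal within a factor $O(\log^{2/3}K)$ at every horizon, with an explicit rate that combines $\sqrt T$ and $T^{2/3}$ terms. For long horizons we also determine the minimax regret, within a factor $O(\sqrt{\log K})$, under general feedback graphs on context-action pairs. The main idea is to explore with both the primal and the dual solution of a covering program, so that any long period of exploration can be rounded into a hard instance.
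\end{abstract}

\section{Introduction}

In many sequential decision problems one action yields information about others. A bidder who loses a first-price auction and sees the winning bid can evaluate other bids, and can do so for private values other than the current one. The first kind of side information is modeled by a feedback graph on the actions \cite{MS11,ACDK15}, and the second is known as cross-learning between contexts \cite{BGM19}. The combination of the two was proposed in \cite{HZW20}.

With one context and a long horizon, the regret is governed by the independence number $\alpha(G)$ of the feedback graph. Wen, Han and Zhou \cite{WHZ24} showed that contexts change this picture. Their lower bound involves a quantity $\beta_M(G)$ which increases with the number of contexts $M$, from $\alpha(G)$ to the maximum acyclic subgraph (MAS) number $\mas(G)$. They proved it tight up to logarithms when the context sequence is \emph{self-avoiding}, meaning that each context occupies one interval of time, and also when $G$ is undirected or transitively closed.

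Two questions about the minimax regret remained \cite[Sections 4.3 and 4.4]{WHZ24}. First, when contexts are interleaved, the known upper and lower bounds can differ by a power of the number of actions, so it was unknown whether interleaving makes learning harder. Second, the lower bound needs $T\ge\beta_M(G)^3$. For smaller $T$ it can pay to play actions that are known to be bad but are informative, and the correct rate was unknown. This paper answers both questions with one algorithm.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The symbols $O,\Omega,\Theta$ hide absolute constants only, and a tilde also hides logarithmic factors. For a nonnegative vector $p$ and a set $S$ of coordinates, $p(S)=\sum_{v\in S}p(v)$. The number of actions is $K\ge2$, and $\kappa=\log(4K)$.

Let $G=(V,E)$ be a directed graph. We write $u\to v$ for $(u,v)\in E$, and $A\notto B$ if no edge goes from $A$ to $B$. The sets $\Nout(u)=\{v:u\to v\}$ and $\Nin(u)=\{v:v\to u\}$ contain $u$ only if $u$ has a self-loop. Self-loops are ignored when we speak of independent or acyclic sets. The graph is \emph{strongly observable} if each vertex has a self-loop or receives an edge from every other vertex.

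An \emph{$M$-chain} is a sequence $\cI=(I_1,\dots,I_M)$ of disjoint, possibly empty, independent sets with $I_i\notto I_j$ for all $i<j$. Its \emph{size} and \emph{load} are
\[
n(\cI)=\sum_{c=1}^M|I_c|,\qquad d(\cI)=\max_{u\in V}\Big|\Nout(u)\cap\bigcup_{c=1}^M I_c\Big|.
\]
The maximum ranges over all vertices, including those outside the chain. Deleting vertices from a chain leaves a chain of no larger load. For $d\in[1,\infty]$, let $\beta_M(G,d)$ be the largest size of an $M$-chain with load at most $d$. The quantity of \cite{WHZ24} is $\beta_M(G)=\beta_M(G,\infty)$.

\subsection{Our results}

We use the model of \cite{WHZ24}. The learner knows the horizon $T$ and a strongly observable graph $G$ on $V=[K]$. An oblivious adversary fixes contexts $c_1,\dots,c_T\in[M]$. The reward tables $(r_{t,c,a})_{c\in[M],a\in[K]}$ are independent across rounds and have entries in $[0,1]$ with unknown means $\mu_{c,a}$. Entries of one table may be dependent. In round $t$ the learner sees $c_t$, chooses $a_t$, and observes $r_{t,c,a}$ for all $c\in[M]$ and $a\in\Nout(a_t)$. The worst-case regret of a policy $\pi$ and the minimax regret are
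\[
\reg_T(\pi;G,M)=\sup\,\E\Big[\sum_{t=1}^T\big(\max_a\mu_{c_t,a}-\mu_{c_t,a_t}\big)\Big],\qquad
\reg_T^\star(G,M)=\inf_\pi\reg_T(\pi;G,M),
\]
where the supremum is over context sequences and reward distributions.

Our first result shows that $\beta_M(G)$ controls the regret without any assumption on the order of the contexts.

\begin{theorem}[Upper bound for arbitrary contexts]\label{thm:main}
There is a polynomial-time policy $\pi$ such that, for every strongly observable $G$ and all $M,T\ge1$,
\[
\reg_T(\pi;G,M)=O\Big(\sqrt{\beta_M(G)\,T\log K}\Big).
\]
\end{theorem}

To our knowledge, the best previous bound for general contexts is $\widetilde O\big((\min\{\overline\beta_M(G),\mas(G)\}T)^{1/2}\big)$, where $\overline\beta_M(G)$ is the largest size of a union of $M$ independent sets \cite[Theorem 1.3]{WHZ24}. The improvement can be polynomial. For the $k\times k$ case of \cite[Example 1]{WHZ24}, with $K=k^2$ and $M=k$, one has $\overline\beta_M(G)=\mas(G)=K$ and $\beta_M(G)=2k-1$. There the general guarantee improves from $\widetilde O(\sqrt{KT})$ to $\widetilde O(K^{1/4}\sqrt T)$.

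Theorem~\ref{thm:main} is also sharper for self-avoiding contexts, where the earlier bound has $\log^2(K)\log(MKT)$ in place of $\log K$. The remaining logarithm is necessary (Lemma~\ref{lem:cliques}).

For short horizons the load of a chain matters as well as its size. Define
\begin{equation}\label{eq:Gamma}
\Gamma_T(G,M)=\max_{\cI:\ 1\le n(\cI)\le T}\ \min\Big\{\sqrt{n(\cI)\,T},\ \Big(\frac{n(\cI)}{d(\cI)}\Big)^{1/3}T^{2/3}\Big\},
\end{equation}
where $\cI$ ranges over $M$-chains.

\begin{theorem}[Minimax regret at every horizon]\label{thm:all}
There are absolute constants $C_1,C_2>0$ such that, for every strongly observable $G$ and all $M,T\ge1$, the policy $\pi$ of Theorem~\ref{thm:main} satisfies
\[
C_1\,\Gamma_T(G,M)\le\reg_T^\star(G,M)\le\reg_T(\pi;G,M)\le C_2\,\Gamma_T(G,M)\log^{2/3}K.
\]
The lower bound holds already for self-avoiding contexts.
\end{theorem}

In particular, interleaving the contexts never raises the minimax regret by more than a factor $O(\log^{2/3}K)$. We always have
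\begin{equation}\label{eq:Gammarange}
\sqrt T\le\Gamma_T(G,M)\le\sqrt{\beta_M(G)T}\le\sqrt{KT}.
\end{equation}
The minimum in \eqref{eq:Gamma} equals its first term exactly when $T\ge n(\cI)d(\cI)^2$, which gives the following consequence.

\begin{corollary}[Long horizons]\label{cor:long}
Let $D$ be the load of any $M$-chain of size $\beta_M(G)$. If $T\ge\beta_M(G)D^2$, then $\reg_T^\star(G,M)$ is both $\Omega(\sqrt{\beta_M(G)T})$ and $O(\sqrt{\beta_M(G)T\log K})$.
\end{corollary}

Since $D\le\beta_M(G)$, this contains the lower bound of \cite[Theorem 1.1]{WHZ24}. For graphs of bounded out-degree, the required horizon is linear in $\beta_M(G)$ rather than cubic. As an example at the other extreme, take the one-sided graph with $i\to j$ for $i\le j$. Every chain has load equal to its size, so $\Gamma_T(G,M)=\min\{\sqrt{MT},\sqrt{KT},T^{2/3}\}$.

Our third result, Theorem~\ref{thm:pairs}, drops complete cross-learning and treats feedback graphs on context-action pairs.

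\subsection{Related work}

Feedback graphs were introduced in \cite{MS11}. The long-horizon rate $\widetilde\Theta(\sqrt{\alpha(G)T})$ for directed graphs is due to \cite{ACDK15,ACG17}, and the logarithm for undirected graphs was refined in \cite{EECC23}. Koc\'ak and Carpentier \cite{KC23} determined the regret at all horizons, up to logarithms, for adversarial bandits without contexts on graphs with all self-loops. Their complexity measure is built from a covering program that charges less for plausible actions than for the others, and we use such a program in each round. Theorem~\ref{thm:all} is a contextual counterpart of their result for stochastic rewards. The quantity $\beta_1(G,d)$ is the $d$-packing independence number of Chen, Huang, Li and Zhang \cite{CHLZ21}, except that we allow self-loops. They used it, together with covering-packing duality, to study weakly observable graphs.

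Cross-learning was introduced in \cite{BGM19}. For the combined model, \cite{HZW20} proved the bound $\widetilde O(\sqrt{\min\{\alpha(G)M,K\}T})$, and the results of \cite{DMM20} give $\widetilde O(\sqrt{\mas(G)T})$. The closest work is \cite{WHZ24}. From it we take the quantity $\beta_M(G)$, the block structure of the hard instance, and the plan of playing one combinatorial game on each layer of an elimination algorithm. For i.i.d.\ contexts, Huang and Huang \cite{HH25}, building on \cite{SZ23}, have since obtained regret $\widetilde O(\sqrt{\alpha(G)T})$. This answers a different question from \cite{WHZ24}; the lower bound above rules out that rate for adversarial contexts.

Several of our tools are known. Arm elimination goes back to \cite{EMM06}, layering appears in \cite{LTW20}, and our confidence levels follow \cite{AO10}. Exploration by fractional dominating sets is used in \cite{BES14,ACG17,CHLZ21}. For one context, our bound on the length of exploration corresponds to the fact that the fractional domination number is at most $2\alpha(G)$ \cite{HLNT18}. Our multiplicative update is the one from online set cover \cite{AAABN09,BN09}, and random sampling was used to find independent sets of small load in \cite[Lemma 8]{ACDK15}. The new step is to play the dual solution along with the primal one, and then to round an interleaved history into a chain by choosing one random time for each context.

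\section{Hard instances and the lower bound at every horizon}\label{sec:lower}

This section outlines the lower bound in Theorem~\ref{thm:all}; the proofs are in Appendix~\ref{app:lower}. With Section~\ref{sec:pairs} in mind, we work with a graph $H$ on the pairs $[M]\times[K]$. An edge $(c,a)\to(c',a')$ means that playing $a$ under context $c$ reveals $r_{t,c',a'}$. In our main model this edge is present exactly when $a\to a'$ in $G$. Write $V_c=\{c\}\times[K]$.

\begin{definition}[Anchored family]\label{def:anchored}
An anchored family consists of sets $J_1,\dots,J_m$ contained in $m$ different sets $V_c$. Each $J_j$ is the disjoint union of a nonempty set $S_j$ and one further vertex $b_j$, its anchor. We require that
\begin{enumerate}
\item[(i)] $J_i\notto S_j$ whenever $i<j$;
\item[(ii)] each vertex of $J_j$ has at most one out-neighbor in $S_j$.
\end{enumerate}
The size of the family is $\sum_j|S_j|$. Its load is the largest number of out-neighbors that a vertex of $H$ has in $\bigcup_jS_j$.
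\end{definition}

\begin{lemma}[Lower bound from an anchored family]\label{lem:lower}
Suppose $H$ has an anchored family of size $n\in[T]$ and load at most $d$, where $d\ge1$. Then every policy has expected regret at least
\[
\frac1{64e}\min\big\{\sqrt{nT},\ (n/d)^{1/3}T^{2/3}\big\}
\]
on some instance with self-avoiding contexts.
\end{lemma}

The contexts of $J_1,\dots,J_m$ arrive in consecutive blocks. In block $j$ the learner must decide whether some vertex of $S_j$ beats the anchor by $\Delta$. Doing so in most blocks takes about $n/\Delta^2$ useful observations. A play inside the current set $J_j$ supplies at most one, and a play outside it supplies at most $d$ but has constant regret. Hence, once $n/\Delta^2$ is well above $T$, the regret is at least of order $\min\{\Delta T,\,n/(d\Delta^2)\}$.

To bring in the load, we must add up the observations of all blocks under a single probability measure. We therefore use a prior under which each anchor is optimal with probability $1/2$. Conditioning on this event at most doubles the expectation of any count.

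The lower bound in Theorem~\ref{thm:all} follows, with $C_1=1/(128e)$, by combining Lemma~\ref{lem:lower} with the next lemma.

\begin{lemma}\label{lem:anchor}
Under complete cross-learning, an $M$-chain of size $n\ge1$ and load $d$ yields an anchored family of size in $[n/4,n]$ and load at most $d$.
\end{lemma}

\section{An algorithm achieving the regret upper bounds}\label{sec:upper}

We first isolate the exploration problem as a deterministic game on $G$. We then run one copy of the game for each accuracy level of an elimination algorithm.

\subsection{A fractional game on graphs}\label{sec:game}

\begin{definition}[Fractional covering game]\label{def:game}
Fix a graph $G$ on $V=[K]$, an integer $M\ge1$, a target $L\ge1$, and a rate $\gamma\in[0,1/4]$. Let $z_0(v)=0$ for all $v$. Step $t=1,2,\dots$ consists of two moves.
\begin{enumerate}
\item The adversary names $c_t\in[M]$. When it names $c$ for the first time, it also announces a set $A_c\subseteq V$ in which every vertex has an in-neighbor belonging to $A_c$. The move is legal only if the pending set $B_t=\{v\in A_{c_t}:z_{t-1}(v)<L\}$ is nonempty.
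\item The learner chooses a distribution $P_t$ on $V$ with $P_t(V\setminus A_{c_t})\le3\gamma$. Then $z_t(v)=z_{t-1}(v)+P_t(\Nin(v))$ for all $v$.
\end{enumerate}
The learner tries to keep the number of steps small.
\end{definition}

In the application, $A_c$ is the set of plausible actions under context $c$, and $z_t(v)$ is the accumulated probability of observing $v$. The rate $\gamma$ limits the use of actions that are already known to be bad.

\paragraph{The strategy.}
At step $t$, put $\omega_t(u)=1$ for $u\in A_{c_t}$ and $\omega_t(u)=\gamma$ otherwise. Consider the matrix game in which a maximizer picks $u\in V$, a minimizer picks $v\in B_t$, and the payoff is $\omega_t(u)\ind\{u\to v\}$. Let $\theta_t$ be its value, and let $\tilde q_t$ and $p_t$ be optimal mixed strategies of the maximizer and the minimizer. With $q_t(u)=\omega_t(u)\tilde q_t(u)$, the minimax theorem gives
\begin{equation}\label{eq:duality}
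q_t(\Nin(v))\ge\theta_t\quad(v\in B_t),\qquad\quad
\omega_t(u)\,p_t(\Nout(u))\le\theta_t\quad(u\in V).
\end{equation}
The learner also keeps weights, starting from $y_0(u)=L/K$ and updated by
\begin{equation}\label{eq:weights}
w_t(u)=\frac\gamma L\,y_{t-1}(u)\,p_t(\Nout(u)),\qquad y_t(u)=y_{t-1}(u)+w_t(u).
\end{equation}
Its move is
\begin{equation}\label{eq:play}
P_t=\tfrac14q_t+w_t+\big(1-\tfrac14q_t(V)-w_t(V)\big)\,p_t .
\end{equation}
Each step requires solving one matrix game of size at most $K\times K$.

\begin{lemma}[Length of the fractional game]\label{lem:game}
The moves \eqref{eq:play} are legal. Against any adversary, the number of steps is at most
\[
256\,L\,\beta_M(G,\,4\kappa/\gamma),
\]
where $4\kappa/\gamma=\infty$ if $\gamma=0$.
\end{lemma}

The three parts of $P_t$ have separate roles. The primal solution $q_t$ covers every pending vertex at rate $\theta_t$, so a context that lasts $N_c$ steps has $\theta_t=O(L/N_c)$ in at least half of them. At such a step, a sample of about $N_c/L$ vertices from the dual solution $p_t$ is nearly independent.

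It remains to order these samples into a chain, and this is why the learner also plays $p_t$. A vertex that is pending at step $t$ has received total mass $O(L)$ from $p_1,\dots,p_{t-1}$. So if we sample each context at one random step and sort the samples by time, few edges point forward, however the contexts were interleaved. Finally, $w_t$ shifts mass to any vertex that has often observed the dual solutions, which keeps the load of the chain small. The proof is in Appendix~\ref{app:game}.

Lemma~\ref{lem:game} also determines, up to a logarithm, the value of ``sequential game II'' of \cite[Definition 2]{WHZ24}. In that game every vertex dominates itself. The adversary repeatedly names one of $M$ sets $A_c$, each fixed at its first use, that the learner's vertices do not yet dominate. The learner then adds one vertex of that set. Let $U_2^\star(G,M)$ be the minimax number of steps. It is shown in \cite{WHZ24} that $U_2^\star(G,M)\ge\beta_M(G)$.

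\begin{corollary}[Value of sequential game II]\label{cor:game}
For every directed graph $G$ on $K\ge2$ vertices, $U_2^\star(G,M)\le256\,\beta_M(G)\log(2K)$.
\end{corollary}

The logarithm is needed even for $M=1$, because some tournaments have domination number $\Omega(\log K)$ \cite{Erd63}.

\subsection{Learning under arbitrary contexts}

For each layer $\ell\ge1$, set
\begin{equation}\label{eq:params}
\eps_\ell=2^{-\ell},\qquad
n_\ell=\Big\lceil\eps_\ell^{-2}\log\big(4K(1+T\eps_\ell^2)\big)\Big\rceil,\qquad
L_\ell=4n_\ell,\qquad \gamma_\ell=\eps_\ell/2 .
\end{equation}
Layer $\ell$ has its own copy of the game, with parameters $(L_\ell,\gamma_\ell)$ and current coverage vector $z^\ell$. All contexts share this copy. A context leaves layer $\ell$ when all its active actions have reached the target, at which point their means can be estimated to accuracy $\eps_\ell$. Algorithm~\ref{alg} gives the details. It never computes a chain, and it needs neither $\beta_M(G)$ nor $\Gamma_T(G,M)$.

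\begin{algorithm}[ht]
\caption{Arm elimination with primal-dual exploration}\label{alg}
\DontPrintSemicolon
\textbf{Input:} horizon $T$, graph $G$ on $[K]$, number of contexts $M$.\;
\textbf{Initialize:} $\ell(c)\gets1$ and $A_{c,1}\gets[K]$ for all $c$; every game starts with $z^\ell=0$.\;
\For{$t=1$ \KwTo $T$}{
  receive $c=c_t$ and set $\ell\gets\ell(c)$\;
  \While{$|A_{c,\ell}|\ge2$ and $z^\ell(a)\ge L_\ell$ for all $a\in A_{c,\ell}$}{
    for $a\in A_{c,\ell}$, let $\hat\mu_a$ be the average of the first $n_\ell$ observed rewards of $(c,a)$, or $0$ if there are fewer\;
    $A_{c,\ell+1}\gets\{a\in A_{c,\ell}:\hat\mu_a\ge\max_{a'\in A_{c,\ell}}\hat\mu_{a'}-2\eps_\ell\}$\;
    $\ell\gets\ell+1$, and then $\ell(c)\gets\ell$\;
  }
  \eIf{$|A_{c,\ell}|=1$}{
    play the action in $A_{c,\ell}$\;
  }{
    make one step of game $\ell$, in which the adversary names $c$ with the set $A_{c,\ell}$\;
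    compute the move $P$ by \eqref{eq:play}, update $z^\ell$, and play $a_t\sim P$\;
  }
}
\end{algorithm}

Since $z^\ell(a)\le T$ and $L_\ell\ge4^\ell$, only $O(\log(2T))$ layers are ever reached. The algorithm therefore runs in time polynomial in $K$, $M$ and $T$.

\begin{theorem}[Regret of Algorithm~\ref{alg}]\label{thm:alg}
For every $\eps\in(0,1]$,
\[
\reg_T(\mathsf{Alg~\ref{alg}};G,M)=O\Big(\sqrt T+\eps T+\frac{\beta_M(G,8\kappa/\eps)}{\eps}\log\big(4K(1+T\eps^2)\big)\Big).
\]
\end{theorem}

When the estimates are accurate, a round on layer $\ell$ has expected regret $O(\eps_\ell)$. Indeed, active actions have gap $O(\eps_\ell)$, and other actions are played with probability $O(\eps_\ell)$. The layers with $\eps_\ell<\eps$ thus contribute $O(\eps T)$, and Lemma~\ref{lem:game} bounds the number of rounds on the other layers. Appendix~\ref{app:upper} proves Theorem~\ref{thm:alg} and derives the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:all} from two choices of $\eps$.

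\section{Discussions}

\subsection{Incomplete cross-learning}\label{sec:pairs}

Let the feedback now be given by a known graph $H$ on $[M]\times[K]$, as in Section~\ref{sec:lower}, and let $\reg_T^\star(H)$ be the minimax regret. This is the one-step case of the model of \cite{DMM20}, whose upper bound is $\widetilde O(\sqrt{\mas(H)T})$. Product graphs are discussed in \cite[Section 4.2]{WHZ24}, where a gap again remains for general contexts. Let $\banc(H)$ be the largest size of an anchored family in $H$.

\begin{theorem}[General feedback on context-action pairs]\label{thm:pairs}
Suppose that each $V_c$ induces a strongly observable subgraph of $H$. Then $\reg_T^\star(H)=O(\sqrt{\banc(H)T\log K})$ for all $T$, and $\reg_T^\star(H)=\Omega(\sqrt{\banc(H)T})$ for $T\ge\banc(H)^3$.
\end{theorem}

Under complete cross-learning, Lemma~\ref{lem:anchor} shows that requiring anchors costs only a constant factor. In general the anchors matter much more.

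\begin{example}
Let $K=2$. Suppose that each pair $(c,1)$ observes only itself and each pair $(c,2)$ observes everything. Then $\mas(H)\ge\alpha(H)\ge M$. However, the first set of an anchored family contains some pair $(c,2)$, so there can be no second set. Hence $\banc(H)=1$, and the minimax regret is $\Theta(\sqrt T)$ for every $M$.
\end{example}

\subsection{The remaining logarithmic gap}

The factor $\sqrt{\log K}$ in Theorem~\ref{thm:main} is necessary over a wide range of values of $\beta_M(G)$.

\begin{lemma}\label{lem:cliques}
Let $G$ be a disjoint union of $b\le M$ complete graphs with self-loops, each on $k\ge4$ vertices. Then $\beta_M(G)=b$, and $\reg_T^\star(G,M)\ge\frac1{32}\sqrt{bT\log k}$ for $T\ge b\log k$.
\end{lemma}

When $k\ge b$, this matches Theorem~\ref{thm:main} up to a constant. It also shows that the exponent $2/3$ in Theorem~\ref{thm:all} cannot be lowered below $1/2$. We do not know the best exponent. The lower bound of Theorem~\ref{thm:all} is attained up to a constant by ordinary bandits with $M=1$ and $T\ge K$ \cite{AB09}. A characterization up to constants for every graph would therefore need a finer quantity than $\Gamma_T(G,M)$.

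\subsection{Other open problems}

\paragraph{Short horizons under incomplete cross-learning.}
The update \eqref{eq:weights} relies on every informative action being available in every round. For a general graph $H$, an informative pair may be available only before the learner knows which contexts will need it. Our argument does not cover this situation.

\paragraph{Unknown graphs.}
Algorithm~\ref{alg} uses $G$ to solve its matrix games. It would be interesting to know the optimal short-horizon regret when $\Nout(a)$ is revealed only by playing $a$.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Bretagnolle--Huber; {\cite[Theorem 14.2]{LS20}}]\label{lem:BH}
For probability measures $P,Q$ and any event $\cE$, we have $P(\cE)+Q(\cE^c)\ge\frac12\exp(-\KL(P\|Q))$.
\end{lemma}

\begin{lemma}[Fano; see \cite{CT06}]\label{lem:fano}
Let $u$ be uniform on $k\ge2$ points and let $\hat u$ be a function of a random variable $Z$. Then $\Prob(\hat u\ne u)\ge1-(I(u;Z)+\log2)/\log k$, where $I$ is mutual information.
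\end{lemma}

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches level $x$ with probability at most $1/x$.

\begin{lemma}\label{lem:conc}
Fix a policy, a pair $(c,a)$, an integer $n\ge1$ and $\eps>0$. Let $\xi_t$ indicate that $r_{t,c,a}$ is observed, and let $\rho_t$ be the conditional probability of this event just before $a_t$ is drawn.
\begin{enumerate}
\item[(i)] With probability at most $e^{-n}$, some $t$ has $\sum_{s\le t}\rho_s\ge4n$ and $\sum_{s\le t}\xi_s<n$.
\item[(ii)] With probability at most $2e^{-2n\eps^2}$, the pair is observed at least $n$ times and the average of its first $n$ observations differs from $\mu_{c,a}$ by more than $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional mean of $e^{-\xi_t}$ is $1-(1-1/e)\rho_t\le e^{-\rho_t/2}$. So $\exp(\sum_{s\le t}(\rho_s/2-\xi_s))$ is a supermartingale, and it reaches $e^n$ on the event in (i).

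The table of round $t$ is independent of the past and of $a_t$. By Hoeffding's lemma, the process $\exp\big(\sum_{s\le t}\xi_s(\eta(r_{s,c,a}-\mu_{c,a})-\eta^2/8)\big)$ is a supermartingale for every real $\eta$. On the event in (ii), it reaches $e^{2n\eps^2}$ for one of $\eta=\pm4\eps$. Both claims follow from Ville's inequality.
\end{proof}

\section{Deferred Proofs for the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\tau=\lfloor T/n\rfloor$, so that $\tau n\ge T/2$. For $j=1,\dots,m$ in order, block $j$ consists of $\tau|S_j|$ rounds with the context of $J_j$. Any remaining rounds keep the last context, and we ignore their nonnegative regret. Put
\[
\Delta=\frac18\min\Big\{\sqrt{\frac nT},\ \Big(\frac n{dT}\Big)^{1/3}\Big\}\le\frac18 .
\]
Draw $u_1,\dots,u_m$ independently, with $u_j=b_j$ with probability $1/2$ and $u_j$ uniform on $S_j$ otherwise. Given $u$, all rewards are independent Bernoulli variables. The mean of a pair $v$ is
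\[
\mu_v=\begin{cases}
1/2+\Delta& \text{if } v=b_j \text{ for some } j,\\
1/2+2\Delta\,\ind\{v=u_j\}& \text{if } v\in S_j \text{ for some } j,\\
0&\text{otherwise.}
\end{cases}
\]
In block $j$ the best pair is $u_j$. Every other available pair has gap at least $\Delta$, and those outside $J_j$ have gap at least $1/2$.

Fix a policy and write $x_t=(c_t,a_t)$. Probabilities below include the draw of $u$, and $R$ is the expected regret averaged over $u$. It suffices to show $R\ge\Delta T/(8e)$, so we may assume $R\le\Delta T$.

\paragraph{Counting observations.}
Call a round of block $j$ \emph{costly} if $x_t\notin J_j$. The number $X$ of costly rounds satisfies $\E X\le2R$. For $v\in S_j$, let $O_v$ be the number of rounds in blocks $1,\dots,j$ with $x_t\to v$.

A costly round contributes at most $d$ to $\sum_vO_v$. Now consider a round of block $i$ that is not costly. It contributes to $O_v$ with $v\in S_j$ only if $j\ge i$, and condition (i) of Definition~\ref{def:anchored} excludes $j>i$. By condition (ii), it contributes at most $1$ in total. Therefore
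\begin{equation}\label{eq:count}
\sum_{j=1}^m\sum_{v\in S_j}\E O_v\le T+2dR\le T+2d\Delta T .
\end{equation}

\paragraph{Testing against the anchor.}
For $v\in J_j$, let $\Prob_{j,v}$ be the joint law of $(u_i)_{i\ne j}$ and the history up to the end of block $j$, conditional on $u_j=v$. For $v\in S_j$, changing $u_j$ from $b_j$ to $v$ changes only the mean of $v$. Moreover,
\[
\KL\big(\Bern(\tfrac12)\,\|\,\Bern(\tfrac12+2\Delta)\big)=-\tfrac12\log(1-16\Delta^2)\le16\Delta^2 .
\]
The chain rule and $\Prob(u_j=b_j)=1/2$ give
\[
k_v:=\KL(\Prob_{j,b_j}\|\Prob_{j,v})\le16\Delta^2\,\E[O_v\mid u_j=b_j]\le32\Delta^2\,\E O_v .
\]
By \eqref{eq:count} and the choice of $\Delta$,
\begin{equation}\label{eq:avgKL}
\frac1n\sum_{j=1}^m\sum_{v\in S_j}k_v\le\frac{32\Delta^2T}n+\frac{64\Delta^3dT}n\le\frac12+\frac18<1 .
\end{equation}
For a round $t$ of block $j$, Lemma~\ref{lem:BH} yields
\[
\Prob(x_t\ne u_j)\ge\frac1{2|S_j|}\sum_{v\in S_j}\big[\Prob_{j,b_j}(x_t\ne b_j)+\Prob_{j,v}(x_t=b_j)\big]\ge\frac1{4|S_j|}\sum_{v\in S_j}e^{-k_v}.
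\]
Summing over rounds, and then using Jensen's inequality and \eqref{eq:avgKL}, we obtain
\[
R\ge\frac{\Delta\tau}4\sum_{j=1}^m\sum_{v\in S_j}e^{-k_v}\ge\frac{\Delta\tau n}{4e}\ge\frac{\Delta T}{8e}.
\]
Some value of $u$ has expected regret at least $R$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

We construct at most $M$ sets of actions and place the $j$-th one in context $j$.

Suppose first that the sets $I_c$ with $|I_c|\ge2$ contain at least $n/2$ vertices in total. Take these sets, in order, as the $J_j$, and choose any element of each as its anchor. Condition (i) follows from the chain property, and (ii) follows from independence. The size is at least $n/4$.

Otherwise the chain has $s\ge n/2$ singleton sets $\{v_1\},\dots,\{v_s\}$, listed in order. If $s$ is odd, let $v_{s+1}$ be any action other than $v_s$. For $j\le\lceil s/2\rceil$, put $S_j=\{v_{2j-1}\}$ and $b_j=v_{2j}$. Condition (i) does not involve the last anchor, so it follows from the chain property. Condition (ii) is trivial. The size is again at least $n/4$.

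In both cases the $S_j$ are disjoint subsets of the chain, so the size is at most $n$ and the load is at most $d$. \qed

\subsection{Proof of Lemma~\ref{lem:cliques}}

Let $Q_1,\dots,Q_b$ be the components. A chain contains at most one vertex of each, and one vertex from each forms an independent set. Hence $\beta_M(G)=b$.

Present each context $j\in[b]$ for $\lfloor T/b\rfloor$ rounds, and ignore the remaining rounds. Draw $u_j$ uniformly from $Q_j$, independently over $j$. Use independent Bernoulli rewards with $\mu_{j,u_j}=1/2+\Delta$ and all other means $1/2$, where $\Delta=\frac14\sqrt{b\log(k)/T}\le\frac14$. Let $N_j$ be the total number of plays in $Q_j$, and let $Z_j$ consist of the whole history together with $(u_i)_{i\ne j}$.

The information $I(u_j;Z_j)$ is at most the average divergence from the conditional law of $Z_j$ to any fixed law. Take the fixed law in which all means of context $j$ equal $1/2$. The chain rule gives
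\[
I(u_j;Z_j)\le\KL\big(\Bern(\tfrac12+\Delta)\,\|\,\Bern(\tfrac12)\big)\,\E N_j\le4\Delta^2\,\E N_j .
\]
By Lemma~\ref{lem:fano}, $k\ge4$ and $\sum_jN_j=T$, the average regret is at least
\[
\Delta\Big\lfloor\frac Tb\Big\rfloor\sum_{j=1}^b\Big(\frac12-\frac{4\Delta^2\,\E N_j}{\log k}\Big)=\Delta\Big\lfloor\frac Tb\Big\rfloor\frac b4\ge\frac{\Delta T}8=\frac{\sqrt{bT\log k}}{32},
\]
as claimed. \qed

\section{Deferred Proofs for the Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

\paragraph{Step 1: the moves are legal.}
We show by induction on $t$ that $P_t$ is a legal move and that, coordinatewise,
\begin{equation}\label{eq:dominates}
P_t\ge\tfrac14p_t+\tfrac14q_t+w_t .
\end{equation}
Assume this for all earlier steps. For $v\in B_t$,
\begin{equation}\label{eq:ybound}
y_{t-1}(\Nin(v))\le L+\sum_{s<t}w_s(\Nin(v))\le L+z_{t-1}(v)<2L .
\end{equation}
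Since $p_t$ is supported on $B_t$,
\[
w_t(V)=\frac\gamma L\sum_vp_t(v)\,y_{t-1}(\Nin(v))\le2\gamma\le\frac12 .
\]
Also $q_t(V)\le1$, so the coefficient of $p_t$ in \eqref{eq:play} is at least $1/4$. Thus $P_t$ is a distribution satisfying \eqref{eq:dominates}. Finally, $q_t(V\setminus A_{c_t})\le\gamma$ gives $P_t(V\setminus A_{c_t})\le\gamma/4+2\gamma\le3\gamma$.

\paragraph{Step 2: four properties of a play.}
Fix any sequence of $N\ge1$ legal steps. We claim that:
\begin{enumerate}
\item[(a)] $\sum_{t:c_t=c}\theta_t\le8L$ for every $c$;
\item[(b)] $p_t(v)\le\theta_t$ and $p_t(v)\le q_t(\Nin(v))$ for all $t$ and $v$;
\item[(c)] $\sum_{s<t}p_s(\Nin(v)\cup\{v\})\le4L$ for all $t$ and all $v\in B_t$;
\item[(d)] if $\gamma>0$, then $\sum_{t\le N}p_t(\Nout(u))\le2L\kappa/\gamma$ for every $u\in V$.
\end{enumerate}

For (a), let $t^*$ be the last step with context $c$, and take $v\in B_{t^*}$. Coverage never decreases, so $v$ was pending at every step with context $c$. By \eqref{eq:duality} and \eqref{eq:dominates}, each such step $t$ added at least $\theta_t/4$ to its coverage. Now use $z_{t^*}(v)<L+1\le2L$.

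For (b), we may assume $p_t(v)>0$. Then $v\in B_t$, and $v$ has an in-neighbor $u\in A_{c_t}$. By \eqref{eq:duality},
\[
p_t(v)\le p_t(\Nout(u))\le\theta_t\le q_t(\Nin(v)).
\]

For (c), property (b) and \eqref{eq:dominates} give
\[
p_s(\Nin(v)\cup\{v\})\le p_s(\Nin(v))+q_s(\Nin(v))\le4P_s(\Nin(v)).
\]
The sum over $s<t$ is at most $4z_{t-1}(v)<4L$.

For (d), the weight of $u$ changes at step $t$ only if $u\in\Nin(v)$ for some $v\in B_t$. In that case \eqref{eq:ybound} gives $y_t(u)\le2y_{t-1}(u)<4L$. Hence $y_N(u)/y_0(u)\le4K$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
\[
\frac\gamma{2L}\sum_{t\le N}p_t(\Nout(u))\le\sum_{t\le N}\log\Big(1+\frac\gamma Lp_t(\Nout(u))\Big)=\log\frac{y_N(u)}{y_0(u)}\le\kappa .
\]

\paragraph{Step 3: one random set for each context.}
The play stays fixed from here on; the randomness we introduce belongs only to the analysis. Discard the contexts that never occur. Let $N_c$ be the number of steps with context $c$, and define
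\[
\cT_c=\{t:c_t=c,\ \theta_t\le16L/N_c\},\qquad h_c=|\cT_c|,\qquad\cT=\bigcup_c\cT_c,\qquad\lambda=\frac1{64L}.
\]
By (a) and Markov's inequality, $N_c/2\le h_c\le N_c$. Consequently
\begin{equation}\label{eq:good}
\lambda h_c\theta_t\le\frac14\quad(t\in\cT_c),\qquad\quad\nu:=\lambda|\cT|\ge\frac N{128L}.
\end{equation}
A single vertex is a chain of load at most $1$, so the lemma holds if $\nu<1$. Assume $\nu\ge1$.

Independently for each $c$, draw $t_c$ uniformly from $\cT_c$. Given $t_c$, form a set $X_c$ by including each vertex $v$ independently with probability $\lambda h_cp_{t_c}(v)$. This probability is at most $1/4$ by (b) and \eqref{eq:good}. Note that
\begin{equation}\label{eq:marginal}
\Prob(t_c=t,\ v\in X_c)=\lambda p_t(v)\qquad(t\in\cT_c).
\end{equation}
Let $X=\sum_c|X_c|$. Given all the times $t_c$, this is a sum of independent Bernoulli variables with total mean exactly $\nu$. Hence $\E X=\nu$ and $\E X^2\le\nu^2+\nu\le2\nu^2$.

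\paragraph{Step 4: deleting conflicts.}
A \emph{conflict} is a tuple $(c',u,c,v)$ with $u\in X_{c'}$ and $v\in X_c$, of one of two kinds:
\begin{itemize}
\item \emph{internal}: $c'=c$, $u\ne v$ and $u\to v$;
\item \emph{forward}: $t_{c'}<t_c$ and $u\in\Nin(v)\cup\{v\}$.
\end{itemize}
Since $p_t$ is supported on $A_{c_t}$, \eqref{eq:duality} gives $\sum_up_t(u)p_t(\Nout(u))\le\theta_t$. Given $t_c=t$, the expected number of internal conflicts in $X_c$ is therefore at most $(\lambda h_c)^2\theta_t\le\lambda h_c/4$. These bounds sum to $\nu/4$.

Forward conflicts involve two different contexts. By independence, \eqref{eq:marginal} and (c), their expected number is at most
\[
\lambda^2\sum_{t\in\cT}\sum_{v\in B_t}p_t(v)\sum_{s<t}p_s(\Nin(v)\cup\{v\})\le4L\lambda^2|\cT|=\frac\nu{16}.
\]
So the total number $Y$ of conflicts satisfies $\E Y\le5\nu/16$.

For every conflict $(c',u,c,v)$, delete $v$ from $X_c$. List the remaining sets in increasing order of $t_c$. They are independent and pairwise disjoint, and no edge goes from an earlier set to a later one. After padding with empty sets, they form an $M$-chain of size at least $X-Y$. If $\gamma=0$, the lemma follows from $\E[X-Y]\ge\nu/2\ge N/(256L)$.

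\paragraph{Step 5: the load.}
Let $\gamma>0$ and fix $u\in V$. Put $D_{u,c}=|X_c\cap\Nout(u)|$ and $D_u=\sum_cD_{u,c}$. Given $t_c$, the variable $D_{u,c}$ is a sum of independent Bernoulli variables with total mean
\[
m_c=\lambda h_c\,p_{t_c}(\Nout(u))\le\frac{\lambda h_c\theta_{t_c}}\gamma\le\frac1{4\gamma}.
\]
Here we used \eqref{eq:duality} with $\omega_t(u)\ge\gamma$, and then \eqref{eq:good}. Applying $e^x\le1+2x$ on $[0,1]$ twice,
\[
\E[e^{\gamma D_{u,c}}\mid t_c]\le\exp\big((e^\gamma-1)m_c\big)\le e^{2\gamma m_c}\le1+4\gamma m_c .
\]
Also $\E m_c=\lambda\sum_{t\in\cT_c}p_t(\Nout(u))$. Independence across contexts and (d) now give
\[
\E e^{\gamma D_u}\le\exp\Big(4\gamma\lambda\sum_{t\le N}p_t(\Nout(u))\Big)\le e^{\kappa/8}.
\]
Let $\cE$ be the event that $D_u>4\kappa/\gamma$ for some $u$. By Markov's inequality and a union bound, $\Prob(\cE)\le Ke^{-3\kappa}\le1/256$. By Cauchy--Schwarz, $\E[X\ind_{\cE}]\le\sqrt{2\nu^2/256}\le\nu/8$. Therefore
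\[
\E[(X-Y)\ind_{\cE^c}]\ge\nu-\frac\nu8-\frac{5\nu}{16}>\frac\nu2 .
\]
Some outcome outside $\cE$ thus gives a chain of size at least $\nu/2\ge N/(256L)$. Its load is at most $\max_uD_u\le4\kappa/\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:game}}

Add all self-loops to $G$, which changes neither game II nor $\beta_M(G)$. Fix a deterministic strategy of the adversary in game II. Let the learner pass each move to the fractional game with $\gamma=0$ and $L=\log(2K)$, and answer with $v_t\sim P_t$. This vertex lies in $A_{c_t}$. The simulation stops if a move is illegal in the fractional game.

For each $v$, the process $e^{z_t(v)}\ind\{v_s\notto v\text{ for all }s\le t\}$ is a supermartingale, because $(1-x)e^x\le1$. By Ville's inequality, with probability at least $1-Ke^{-L}=1/2$, no undominated vertex ever has coverage $L$ or more. On this event every legal move of game II is legal in the fractional game. By Lemma~\ref{lem:game}, game II then lasts at most $256L\beta_M(G)$ steps.

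So no deterministic adversary can force a longer game against all sequences of replies. Cut off one step after this bound, game II is a finite game of perfect information. By backward induction, the learner has a strategy that meets the bound. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

By strong observability, every vertex of a set with at least two elements has an in-neighbor in that set. Each $A_{c,\ell}$ is fixed once it is created, and the algorithm submits it to game $\ell$ only when its pending set is nonempty. All submitted moves are therefore legal. Let $N^{(\ell)}$ be the number of rounds in which game $\ell$ is used. Lemma~\ref{lem:game} holds for every sequence of legal moves, so on every sample path
\begin{equation}\label{eq:layer}
N^{(\ell)}\le1024\,n_\ell\,\beta_M(G,8\kappa/\eps_\ell).
\end{equation}

\paragraph{Estimation errors.}
Say that $(c,\ell)$ \emph{fails} if, for some $a\in[K]$, one of the two events in Lemma~\ref{lem:conc} occurs for the pair $(c,a)$ with parameters $n_\ell$ and $\eps_\ell$. By \eqref{eq:params}, this has probability at most
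\[
3Ke^{-n_\ell\eps_\ell^2}\le\frac1{1+T\eps_\ell^2}.
\]
The coverage $z^\ell(a)$ never exceeds the sum of the observation probabilities of $a$ so far. Hence, if $(c,\ell)$ does not fail, each estimate used to form $A_{c,\ell+1}$ is based on $n_\ell$ observations and is within $\eps_\ell$ of its mean.

Let $F_c$ be the least $\ell$ such that $(c,\ell)$ fails. If there is none, put $F_c=\infty$ and $\eps_\infty=0$. Splitting the sum at $\eps_\ell=T^{-1/2}$ gives
\begin{equation}\label{eq:fail}
\E\,\eps_{F_c}\le\sum_{\ell\ge1}\frac{\eps_\ell}{1+T\eps_\ell^2}\le\sum_{\ell\ge1}\min\Big\{\eps_\ell,\frac1{T\eps_\ell}\Big\}\le\frac4{\sqrt T}.
\end{equation}

\paragraph{Regret of one round.}
We claim that for $\ell\le F_c$, the set $A_{c,\ell}$, if created, contains an optimal action for $c$ and only actions of gap at most $8\eps_\ell$. This is trivial for $\ell=1$. For $1<\ell\le F_c$, the estimates on layer $\ell-1$ have error at most $\eps_{\ell-1}$. So an optimal action survives, and every survivor has gap at most $4\eps_{\ell-1}=8\eps_\ell$. This proves the claim by induction. For $\ell>F_c$ we have $A_{c,\ell}\subseteq A_{c,F_c}$, so all gaps in $A_{c,\ell}$ are at most $8\eps_{F_c}$.

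It follows that a round with context $c$ and a single active action has gap at most $8\eps_{F_c}$. In a round that uses game $\ell$, the average gap under the distribution played is at most
\[
3\gamma_\ell+8\eps_\ell+8\eps_{F_c}\le10\eps_\ell+8\eps_{F_c}.
\]
These bounds hold on every sample path, and the expected regret is the expected sum of these average gaps. The contexts are fixed in advance, so by \eqref{eq:fail} the expected regret is at most
\begin{equation}\label{eq:decomp}
10\,\E\sum_\ell\eps_\ell N^{(\ell)}+8\sum_{t=1}^T\E\,\eps_{F_{c_t}}\le10\,\E\sum_\ell\eps_\ell N^{(\ell)}+32\sqrt T .
\end{equation}

\paragraph{Summing over layers.}
Since $\sum_\ell N^{(\ell)}\le T$, the layers with $\eps_\ell<\eps$ contribute at most $\eps T$ to $\sum_\ell\eps_\ell N^{(\ell)}$. Put $\Lambda=\log(4K(1+T\eps^2))\ge1$. For $\eps_\ell\ge\eps$ we have
\[
n_\ell\le2\eps_\ell^{-2}\big(\Lambda+2\log(\eps_\ell/\eps)\big),\qquad
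\beta_M(G,8\kappa/\eps_\ell)\le\beta_M(G,8\kappa/\eps).
\]
The $\eps_\ell$ form a geometric sequence, so \eqref{eq:layer} gives
\[
\sum_{\ell:\,\eps_\ell\ge\eps}\eps_\ell N^{(\ell)}\le2048\,\beta_M(G,8\kappa/\eps)\sum_{\ell:\,\eps_\ell\ge\eps}\frac{\Lambda+2\log(\eps_\ell/\eps)}{\eps_\ell}=O\Big(\frac{\beta_M(G,8\kappa/\eps)\,\Lambda}\eps\Big).
\]
Substituting into \eqref{eq:decomp} completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:all}}

The lower bound in Theorem~\ref{thm:all} follows from Lemmas~\ref{lem:lower} and~\ref{lem:anchor}. For the upper bounds, write $\Gamma=\Gamma_T(G,M)$ and choose
\[
\eps=\sqrt{\beta_M(G)\kappa/T}\quad\text{for Theorem~\ref{thm:main}},\qquad
\eps=3\kappa^{2/3}\Gamma/T\quad\text{for Theorem~\ref{thm:all}}.
\]
In both cases we must show that the regret is $O(\eps T)$. This is trivial if $\eps>1$, so assume $\eps\le1$. By \eqref{eq:Gammarange}, both choices satisfy $1\le T\eps^2\le9K\kappa^2$. Hence $\sqrt T\le\eps T$, and the logarithm in Theorem~\ref{thm:alg} is $O(\kappa)$. It remains to check that
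\begin{equation}\label{eq:check}
\beta_M(G,8\kappa/\eps)\le T\eps^2/\kappa .
\end{equation}
For the first choice the right side equals $\beta_M(G)$, so \eqref{eq:check} holds.

For the second choice, suppose that \eqref{eq:check} fails. By deleting vertices we obtain an $M$-chain of size exactly $n=\lceil T\eps^2/\kappa\rceil\in[T]$ and load $d\le8\kappa/\eps$. Then
\[
\sqrt{nT}\ge\frac{\eps T}{\sqrt\kappa}\ge3\Gamma,\qquad
\Big(\frac nd\Big)^{1/3}T^{2/3}\ge\frac{\eps T}{2\kappa^{2/3}}=\frac32\Gamma .
\]
This contradicts the definition \eqref{eq:Gamma} of $\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

Write $\beta=\banc(H)$, which is at least $1$ since $K\ge2$. The load of an anchored family is at most its size. The lower bound is therefore Lemma~\ref{lem:lower} with $n=d=\beta$.

For the upper bound, play the fractional game on $H$ with $\gamma=0$ and with sets $A_c\subseteq V_c$ of size at least two. Then $w_t=0$, and both $p_t$ and $q_t$ are supported on $A_{c_t}$. When $A_c$ is announced, fix a map $\sigma:A_c\to A_c$ without fixed points. The sets $A_c$ are disjoint, so we use the same letter for all these maps. Let $p_t^\sigma$ be the law of $\sigma(v)$ for $v\sim p_t$, and replace \eqref{eq:play} by
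\[
P_t=\tfrac14q_t+\tfrac14p_t^\sigma+\big(\tfrac34-\tfrac14q_t(A_{c_t})\big)p_t .
\]
This is a distribution on $A_{c_t}$ with $P_t\ge\frac14(p_t+q_t+p_t^\sigma)$.

Properties (a) and (b) of Appendix~\ref{app:game} hold with the same proofs. In place of (c), for $v\in B_t$ we have
\[
\sum_{s<t}p_s\big(\{u:u\to v\text{ or }\sigma(u)\to v\}\big)\le\sum_{s<t}(p_s+p_s^\sigma)(\Nin(v))\le4z_{t-1}(v)<4L .
\]
Repeat Steps 3 and 4, now calling $(c',u,c,v)$ a forward conflict when $t_{c'}<t_c$ and either $u\to v$ or $\sigma(u)\to v$. The same estimates give $\E[X-Y]\ge\nu/2$, and this bound does not require $\nu\ge1$. We obtain independent sets $I_c\subseteq V_c$ of total size at least $N/(256L)$ such that
\[
I_{c'}\cup\sigma(I_{c'})\notto I_c\qquad\text{whenever }t_{c'}<t_c .
\]
Discard the empty sets and order the others by $t_c$. If $|I_c|\ge2$, make one of its elements the anchor. If $I_c=\{u\}$, add the anchor $\sigma(u)$. The result is an anchored family of size at least $\frac12\sum_c|I_c|$. Hence the game lasts at most $512L\beta$ steps.

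Now run Algorithm~\ref{alg} with this strategy, keeping coverage for pairs instead of actions. In the definition of $n_\ell$, replace $T$ by $T'=T/\beta$. The proof in Appendix~\ref{app:alg} then changes in two places. The bound \eqref{eq:layer} becomes $N^{(\ell)}\le2048\,n_\ell\beta$. The failure of $(c,\ell)$ still concerns only the $K$ pairs in $V_c$, so \eqref{eq:fail} becomes $\E\,\eps_{F_c}\le4/\sqrt{T'}$. For every $\eps\in(0,1]$, the regret is therefore
\[
O\Big(\sqrt{\beta T}+\eps T+\frac\beta\eps\log\big(4K(1+T\eps^2/\beta)\big)\Big).
\]
If $\beta\kappa\le T$, the choice $\eps=\sqrt{\beta\kappa/T}$ gives $O(\sqrt{\beta T\kappa})$. Otherwise the trivial bound $T$ is already at most $\sqrt{\beta T\kappa}$. \qed

\end{document}
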